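# Earning Conversions Is Easier than Predicting Them: Exact Rates for Auto-bidding from Cost and Click Totals

Claude

*Autonomous unpublished manuscript*

## Abstract

An auto-bidder must plan for traffic it has not yet seen. The BiCB algorithm of Yang, Luo, Jin and Zhu learns only total cost and total clicks as functions of the dual variables, without impression details or conversions. We determine the statistical price of this choice for arbitrary traffic distributions. Suppose each period of the day has $n$ noisy totals, logged at randomized dual variables. Under a budget and two-sided cost-per-click bounds, the minimax regret is $\Theta(n^{-1/2})$, the same as with $n$ fully observed impressions. Predicting the optimal conversions is strictly harder: the minimax error is $\Theta(\sqrt{\log n/n})$, even if conversions are logged. Requiring either guarantee for all campaigns at once costs exactly another factor of order $\sqrt{\log n}$. With one more constrained quantity, the regret from totals becomes $\Theta(n^{-1/3})$, while impression details still give $n^{-1/2}$.

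## 1 Introduction

Live advertising campaigns run in traffic that changes throughout the day. The advertiser fixes a budget and bounds on cost-per-click (CPC), and the platform bids to maximize conversions. How much to buy now depends on what will be available later.

There are two main ways to learn about later traffic. The first stores individual impressions and solves a linear program on them. Its sample complexity is well studied [4, 5, 6]. The second, used by BiCB [1], stores the dual variables of each time slot with the resulting cost and clicks, and fits a regression. Yang et al. observe that an exact predictor of these two totals identifies the optimal bid, so conversions need not be predicted. They do not analyze a predictor learned from finite data.

We ask how much is lost by keeping only totals, and whether earning the optimal conversions is really easier than predicting them. The difficulty is that each total describes one bidding rule, and the totals may be discontinuous in that rule.

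Our contributions are: 1) a planning algorithm that attains the minimax regret from totals, with no logarithmic loss; 2) exact rates for earning and for predicting, for one campaign and for all campaigns; 3) a proof that totals stop matching impression details as soon as a third quantity is constrained; 4) a proof that real-time feedback is necessary for these rates.

## 2 Formulation and Dual Analysis

The day has $m$ periods. An impression has a click-through rate $pctr\in[0,1]$, a value per click $v\in[0,1]$, and a consumption per click $a=(1,w)$ with $w\in[0,1]^{d-1}$. The first coordinate of $a$ counts the click and the second is its price. Further coordinates are other performance indicators, as in [3]. **BiCB is the case $d=2$.**

Each period has an unknown distribution of impressions. Let $\mu_t$ be the $pctr$-weighted law of $(v,a)$ in period $t$, an arbitrary measure of mass at most 1. Selections $x_t(v,a)\in[0,1]$ consume $z=\sum_t\int a\,x_t\,d\mu_t$. A *campaign* is a constraint set

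$$\mathcal C=\{z:\ z_2\le B,\quad C_{l,j}z_1\le z_j\le C_{u,j}z_1\ \ (2\le j\le d)\},\qquad B\ge0.$$

As in the G metric used in [1, 3], violations are penalized. We fix $L\ge2$ and use a linear penalty:

$$\text{score}=\sum_t\int v\,x_t\,d\mu_t-P(z),\qquad P(z)=L\operatorname{dist}_{\ell_1}(z,\mathcal C).$$

Let OPT be the best score when all traffic is known. *Regret* is OPT minus the score achieved. If the constrained linear program has an optimal multiplier for $z$ in $[-L/2,L/2]^d$, then OPT is its value. In that case, regret $\delta$ implies a value loss of at most $\delta$ and a violation of at most $2\delta/L$.

**Dual variables.** For $\lambda\in\Lambda=[-L,L]^d$, define

$$h_t(\lambda)=\int(v-\langle\lambda,a\rangle)^+d\mu_t,\qquad S_t(\lambda)=\int a\,\mathbf 1\{v>\langle\lambda,a\rangle\}\,d\mu_t .$$

For $d=2$, the rule $v>\langle\lambda,a\rangle$ is the winning criterion of [1], with $C_u\lambda=(C_lq_l-C_uq_u,\ p+q_u-q_l)$. The vector $S_t(\lambda)$ consists of the clicks and cost that BiCB predicts. The function $h_t$ is convex and $\sqrt d$-Lipschitz, and $-S_t$ is a subgradient of it.

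**Logs.** Each period has $n$ independent records $(u_i,y_i)$. The dual vector $u_i$ is uniform on $\Lambda$, and

$$\mathbb E[y_i\mid u_i]=S_t(u_i),\qquad \mathbb E[e^{|y_i|/\sigma}\mid u_i]\le2.$$

To isolate the cost of predicting the future, we reveal $\mu_t$ to the bidder when period $t$ begins. Section 5 replaces this by ordinary feedback control.

**Plans.** A plan assigns a consumption target $s_t\in[0,1]^d$ to each period. By the minimax theorem,

$$W_t(s):=\min_{\lambda\in\Lambda}\{h_t(\lambda)+\langle s,\lambda\rangle\}=\max_x\Big\{\int vx\,d\mu_t-L\Big\|\int ax\,d\mu_t-s\Big\|_1\Big\}.$$

By the triangle inequality, solving the right-hand problem in each period scores at least

$$J(s)=\sum_tW_t(s_t)-P\Big(\sum_ts_t\Big).$$

Taking $s_t$ to be the consumption of an optimal selection shows that $\max_sJ(s)=\mathrm{OPT}$.

Throughout, $n$ is large, and constants may depend on $d$, $L$ and $\sigma$. We write $f(E)$ for the average of $f$ over a set $E$, and $|E|$ for its volume.

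## 3 Solution based on Aggregated Logs

The solution has two steps.

**Integrating the totals.** Fix a smooth probability density $\omega$ supported in $(1,2)^d$, where $h_t=0$. Integrate $S_t$ along the segment from $\lambda$ to a point drawn from $\omega$. A change of variables gives Sobolev's representation

$$h_t(\lambda)=\int_\Lambda\langle\Gamma(\lambda,u),S_t(u)\rangle\,du,$$

$$\Gamma(\lambda,u)=\frac{u-\lambda}{|u-\lambda|^d}\int_{|u-\lambda|}^\infty\omega\Big(\lambda+r\frac{u-\lambda}{|u-\lambda|}\Big)r^{d-1}dr.$$

On $\Lambda\times\Lambda$ we have

$$|\Gamma|=O(|u-\lambda|^{1-d}),\qquad|\nabla_\lambda\Gamma|=O(|u-\lambda|^{-d}).\tag{1}$$

With $\Gamma_\epsilon=\Gamma\,\mathbf 1\{|u-\lambda|>\epsilon\}$, we estimate $h_t$ by

$$\hat h_t(\lambda)=\frac{|\Lambda|}{n}\sum_i\langle\Gamma_\epsilon(\lambda,u_i),y_i\rangle.\tag{2}$$

**Minimizing over ellipsoids.** For $d=2$, the error of (2) at a point can be of order $\sqrt{\log n/n}$, which is too large. However, the difference of its averages over two comparable ellipses has error $O(n^{-1/2})$, however small or thin they are. We therefore minimize over ellipsoids of dual vectors, with a reward for volume.

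Write $rE$ for the dilation of an ellipsoid $E$ about its center $c_E$. Call $E$ and $E'$ *close* if $E\subset2E'$ and $E'\subset2E$. Let $\mathcal E$ be a maximal family of pairwise non-close ellipsoids in $\Lambda$ of volume at least $n^{-2}$.

> **Algorithm 1**
>
> **Require:** the logs, a campaign, and a confidence parameter $\ell\in\{1,\log n\}$.
>
> 1. Set $\epsilon=(\ell/n)^{1/d}$ and $T=K_0\epsilon$, with the constant $K_0\ge1$ of Lemma 1.
> 2. Compute $\hat h_t$ by (2).
> 3. Set $\hat W_t(s)=\min_{E\in\mathcal E}\{\hat h_t(E)+\langle s,c_E\rangle-T\log|E|\}$.
> 4. **Return** a plan $\hat s$ maximizing $\hat J(s)=\sum_t\hat W_t(s_t)-P(\sum_ts_t)$.

## 4 Theoretical Analysis

We consider two losses: the regret, and the absolute error of a prediction of OPT made from the logs. A guarantee for *one campaign* bounds $\sup_{\mathcal C}\mathbb E[\text{loss}]$. A guarantee for *all campaigns* bounds $\mathbb E[\sup_{\mathcal C}\text{loss}]$. The latter covers an advertiser who chooses the constraints after seeing the predictions.

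**Theorem 1.** *For every $d\ge2$ and all traffic, Algorithm 1 with $\ell=1$ has regret $O(mn^{-1/d})$ for one campaign. With $\ell=\log n$, it has regret $O(m(\log n/n)^{1/d})$ for all campaigns.*

The next two theorems fix $m\ge2$. Their lower bounds for totals use standard Gaussian noise, so $\sigma$ is a sufficiently large constant. They hold even if each record also reports the conversions $\int v\mathbf 1\{v>\langle u_i,a\rangle\}d\mu_t$ with such noise. They also hold for any choice of the $u_i\in\Lambda$ made before seeing the data and the campaign.

**Theorem 2.** *For $d=2$, the minimax losses are:*

| | One campaign | All campaigns |
|---|---|---|
| Earning OPT (regret) | $\Theta(1/\sqrt n)$ | $\Theta(\sqrt{\log n}/\sqrt n)$ |
| Predicting OPT (error) | $\Theta(\sqrt{\log n}/\sqrt n)$ | $\Theta(\log n/\sqrt n)$ |

Thus, in the worst case, a bidder can come closer to the optimum than any procedure can predict that optimum from the same logs.

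**Theorem 3.** *Let $d\ge2$.*

*(a) From totals, the minimax regret for one campaign is $\Theta(n^{-1/d})$.*

*(b) From $n$ independent, fully observed impressions per period, it is $\Theta(n^{-1/2})$. All four losses of Theorem 2 are then $O(n^{-1/2})$.*

*(c) A bidder that fixes all its selections from the totals, with no feedback during the day, has worst-case regret $\Omega(n^{-1/(d+2)})$.*

For example, under budget and CPC constraints, regret $\delta$ takes order $\delta^{-2}$ totals with feedback and at least order $\delta^{-4}$ without it. One more constrained indicator raises the first figure to $\delta^{-3}$. The proofs are in the appendix.

## 5 Implementation

The offline stage stores $\hat h_t(E)$ for the $n^{O(1)}$ ellipsoids in $\mathcal E$. This table does not depend on the campaign, and step 4 is a linear program.

The online stage can track a target $s$ without knowing $\mu_t$, by dual gradient descent [4, 7]. Suppose the period has $N$ independent impressions. Win impression $k$ if $v^k>\langle\lambda^k,a^k\rangle$, let $z^k$ be its $pctr$-weighted consumption, and update

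$$\lambda^{k+1}=\Pi_\Lambda\big(\lambda^k+N^{-1/2}(z^k-s)\big).$$

The value earned from this impression is

$$pctr^k(v^k-\langle\lambda^k,a^k\rangle)^++\langle\lambda^k,s\rangle+\langle\lambda^k,z^k-s\rangle.$$

The first two terms together have conditional mean at least $W_t(s)$. By the regret bound of online gradient ascent, the last term averages to at least $L\|\bar z-s\|_1-O(N^{-1/2})$, where $\bar z$ is the average consumption. The expected normalized score is therefore at least $J(\hat s)-O(m/\sqrt N)$.

As in [1], a rule with $\lambda_2<0$ is not an ordinary bid, and executing it requires the price.

## 6 Discussion

Yang et al. [2] derive the affine bid under a CPC cap, and He et al. [3] treat further constraints. BiCB [1] adds lower bounds on CPC and the predictor of totals. Its authors avoid predicting conversions because these are sparse and delayed. Theorem 2 shows that a gap remains when neither problem is present.

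The closest statistical results are those of Jiang, Li and Zhang [4], Kumar, Morgenstern and Schrijvers [5], and Balseiro et al. [6]. We take from them the scheme of learning a plan and tracking it. Their square-root guarantees use individual impressions or estimates of their distribution. We obtain the square-root rate from two noisy totals, and show that this is impossible with three. The result of [6] is stronger in another direction, since it needs only one sample per time step. Aggregate feedback also appears in [8], which counts trials for bidding across many platforms.

Totals are noisy gradients at points chosen in advance. Duchi, Ruan and Yun [9] study convex minimization from batched queries, where hiding a local perturbation from the queries is the usual lower-bound argument. Smith, Thakurta and Upadhyay [10] obtain error $\tilde O(n^{-1/(d+1)})$ in one round under local privacy. These works seek a minimizer, which here would be a dual vector. By Theorem 3(c), bidding with a fixed dual vector does not suffice, so we have to recover a plan. Our lower bounds must also come from actual traffic and campaigns.

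Derivative data are known to speed up nonparametric regression [11], and the logarithmic variance of integrated planar gradients is classical in optics [12]. The volume reward resembles the entropy term of variational and PAC-Bayes methods. The main new step is Lemma 2, which shows that this reward removes the logarithm from the regret of the plan. The lower bounds use the testing methods of Le Cam and Ingster [14].

Our results count records at a fixed noise level, and they require logs that explore $\Lambda$. We do not treat logs chosen adaptively by the controller. We have not optimized the constants, the table size or the dependence on $m$, and we report no experiments.

## 7 Conclusion

Under budget and CPC constraints, cost and click totals support bidding at the same rate as impression details. They do not support predicting the optimum at that rate, and the equivalence for bidding fails as soon as a third quantity is constrained.

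# APPENDIX

## A Proof for Theorem 1

We drop the period index until the last step. For ellipsoids $E,E'$, let $\rho(E,E')$ be the least $\rho\ge2$ with $E\subset\rho E'$ and $|E|\ge|E'|/\rho$. We use two facts.

**(F1)** Every ellipsoid $F\subset\Lambda$ with $|F|\ge2^dn^{-2}$ contains a member of $\mathcal E$ of volume at least $4^{-d}|F|$. Indeed, by maximality some member is close to $\frac12F$.

**(F2)** For any $E'$ and $\rho\ge2$, at most $\rho^{O(1)}$ members $E$ have $\rho(E,E')\le\rho$. To see this, map $E'$ affinely to the unit ball $\mathbb B$ and write $E=c+A\mathbb B$ with $A$ positive definite. Then $|c|,\|A\|\le\rho$, and all eigenvalues of $A$ are at least $\rho^{-d}$. Two such ellipsoids with $|c-c'|+\|A-A'\|\le\rho^{-d}$ are close, so a packing bound applies. In particular, $|\mathcal E|\le n^{O(1)}$.

Put $Z=\hat h-h$ and

$$\Xi(E')=\max_{E\in\mathcal E}\big(|Z(E)-Z(E')|-T\log\rho(E,E')\big)^+.$$

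**Lemma 1.** *If $K_0$ is a sufficiently large constant, then $\mathbb E\,\Xi(E')=O(\epsilon)$ for each $E'\in\mathcal E$. If $\ell=\log n$, then also $\mathbb E\max_{E'\in\mathcal E}\Xi(E')=O(\epsilon)$.*

*Proof.* By (1), the bias satisfies $|\mathbb EZ(\lambda)|=O(\epsilon)$.

Let $f$ be a vector field on $\Lambda$ with $\|f\|_\infty=O(\epsilon^{1-d})$, and put $Y=\frac{|\Lambda|}n\sum_i\langle f(u_i),y_i\rangle$. The summands of $\pm\ell Y/(K\epsilon)$ are $X_i=\pm|\Lambda|K^{-1}\epsilon^{d-1}\langle f(u_i),y_i\rangle$. For a large constant $K$, they satisfy $|X_i|\le|y_i|/(2\sigma)$. Since $\log\mathbb Ee^{X-\mathbb EX}\le\mathbb E[X^2e^{|X|}]$, we get

$$\log\mathbb E\exp\Big(\pm\frac{\ell(Y-\mathbb EY)}{K\epsilon}\Big)=O\big(\ell\,\epsilon^{d-2}\|f\|_2^2\big).\tag{3}$$

Take $f=\Gamma_\epsilon(E,\cdot)-\Gamma_\epsilon(E',\cdot)$ and $\rho=\rho(E,E')$. We claim that $\epsilon^{d-2}\|f\|_2^2=O(\log\rho)$. For $d\ge3$ this follows directly from (1).

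For $d=2$, let $D=\operatorname{diam}(E\cup E')$. By the normalization in (F2), both ellipses have diameter at least $\rho^{-3}D$. Let $V$ be the disk of radius $2(D+\epsilon)$ about $c_E$. Outside $V$, (1) gives $|f(u)|=O(D|u-c_E|^{-2})$, which contributes $O(1)$. For $\lambda,\lambda'\in E$, splitting $V$ according to the nearer of the two points gives

$$\int_V\frac{du}{(|u-\lambda|+\epsilon)(|u-\lambda'|+\epsilon)}=O\Big(1+\log\frac{D}{|\lambda-\lambda'|}\Big).$$

The projection of the uniform law on $E$ to its major axis has density $O(1/\operatorname{diam}E)$. Averaging over $\lambda,\lambda'$ therefore gives $\int_V|\Gamma_\epsilon(E,u)|^2du=O(\log\rho)$. The same holds for $E'$, proving the claim.

Including the bias, (3) now gives

$$\mathbb E\exp\big(\ell|Z(E)-Z(E')|/(K\epsilon)\big)\le\rho^{K'\ell}$$

for a constant $K'$. By (F2), for large $K_0$,

$$\mathbb E\,e^{\ell\,\Xi(E')/(K\epsilon)}\le1+\sum_{E\in\mathcal E}\rho(E,E')^{-\ell(K_0/K-K')}\le2.$$

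Jensen's inequality gives the first statement, and also $\mathbb E\max\Xi\le K\epsilon\log(2|\mathcal E|)/\ell$. ∎

Write $g_s(\lambda)=h(\lambda)+\langle s,\lambda\rangle$, so that $W(s)=\min_\Lambda g_s$.

**Lemma 2.** *Fix $s^0\in[0,1]^d$, and let $\lambda^0$ be the mean of the density on $\Lambda$ proportional to $e^{-g_{s^0}/T}$. There are a member $E'\in\mathcal E$, not depending on the logs, and a random number $b$ such that, with $\delta=\Xi(E')+O(T)$:*

*(i) $\hat W(s^0)-b\ge g_{s^0}(\lambda^0)-\delta$;*

*(ii) $\hat W(s)-b\le\frac12W(s)+\frac12g_s(\lambda^0)+\delta$ for every $s$;*

*(iii) any $E$ attaining $\hat W(s^0)$ satisfies $g_{s^0}(c_E)\le W(s^0)+O(\delta)$.*

*Proof.* **A reference ellipsoid.** We use [13, Theorem 5.14]: an isotropic log-concave density is bounded above everywhere, and bounded below on the ball of radius $1/9$, by positive constants depending only on $d$.

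Let $\Sigma$ be the covariance of our density. Put $A=\frac19\Sigma^{1/2}$, $E_0=\lambda^0+A\mathbb B$ and $g=g_{s^0}-W(s^0)\ge0$. The density is $O(1/|E_0|)$ everywhere and $\Omega(1/|E_0|)$ on $E_0$. Hence $E_0\subset\Lambda$, and $g\le K_1T$ on $E_0$ for a constant $K_1$.

On the convex set $H=\{\lambda\in\Lambda:g\le(K_1+1)T\}$ the density is still $\Omega(1/|E_0|)$, so $|H|=O(|E_0|)$. Since $H\supset E_0$, it lies in the interior of $R_0E_0$ for a constant $R_0$. Convexity along rays from $\lambda^0$ gives

$$g(\lambda)\ge T\big(|A^{-1}(\lambda-\lambda^0)|/R_0-1\big).$$

Let $r(E)$ be the least $r$ with $E\subset rE_0$. The average of a Euclidean norm over an ellipsoid is at least a constant times its maximum there. Thus, for a constant $\kappa>0$,

$$g(E)\ge T(\kappa\,r(E)-1).\tag{4}$$

Also, $g$ is $O(1)$-Lipschitz, so $|E_0|=\Omega(|H|)=\Omega(T^d)=\Omega(1/n)$. This justifies the uses of (F1) below.

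Choose $E'\in\mathcal E$ close to $\frac12E_0$. Define

$$b=Z(E')-T\log|E_0|,\qquad q(E)=|E_0|/|E|,\qquad N(E)=Z(E)-T\log|E|-b.$$

Then $\hat W(s)-b=\min_E\{g_s(E)+N(E)\}$. We have $rE_0\subset(2+4r)E'$ and $|E'|\le|E_0|$. The definition of $\Xi$ therefore gives

$$|N(E)-T\log q(E)|\le\Xi(E')+T\log\max\{2,r(E),q(E)\}+O(T).\tag{5}$$

**Proof of (i).** Since $q\ge r^{-d}$, we have $\max\{2,r,q\}/q\le(2+r)^{d+1}$. So (5) gives

$$N(E)\ge-\Xi(E')-(d+1)T\log(2+r(E))-O(T).$$

By (4), half of $g(E)$ absorbs the logarithm. Hence, for every $E\in\mathcal E$,

$$g_{s^0}(E)+N(E)\ge W(s^0)+\tfrac12g(E)-\Xi(E')-O(T).\tag{6}$$

Since $g(\lambda^0)\le K_1T$, this proves (i).

**Proof of (ii).** Let $\lambda^s$ minimize $g_s$ on $\Lambda$, and put $f=g_s-W(s)\ge0$. The difference $g_s-g_{s^0}$ is linear and $E_0$ is centered at $\lambda^0$, so $f(E_0)\le f(\lambda^0)+K_1T$.

Write $A^{-1}(\lambda^s-\lambda^0)=Re$ with $R\ge0$ and $|e|=1$. Let $F$ be the image of $\mathbb B$ under

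$$\xi\mapsto\frac12(\lambda^0+A\xi)+\frac{1-\langle e,\xi\rangle}4\lambda^0+\frac{1+\langle e,\xi\rangle}4\lambda^s.$$

Each image point is a convex combination, and $f(\lambda^s)=0$. Hence $F\subset\operatorname{conv}(E_0\cup\{\lambda^s\})$ and

$$f(F)\le\tfrac12f(E_0)+\tfrac14f(\lambda^0)\le f(E_0).$$

The linear part of the map is $\frac12A(I+\frac R2ee^\top)$, so $|F|=2^{-d}(1+R/2)|E_0|$.

Shrink $F$ toward $\lambda^s$ by the factor $4^{-d}/2$, obtaining $F'$. By convexity, $f(F')\le\frac124^{-d}f(F)$. By (F1), there is a member $E\subset F'$ with $|E|\ge4^{-d}|F'|$. Since $f\ge0$,

$$f(E)\le4^df(F')\le\tfrac12f(\lambda^0)+O(T).$$

Moreover, $r(E)\le1+R$ and $q(E)=O(1/(1+R))$. The two terms $T\log(1+R)$ in (5) cancel, leaving $N(E)\le\Xi(E')+O(T)$. This proves (ii).

**Proof of (iii).** Combine (6) with (ii) at $s=s^0$, and use $g(c_E)\le g(E)$. ∎

**Completing the proof.** The function

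$$\mathcal L_t(s)=-T\log\int_\Lambda e^{-g_{t,s}(\lambda)/T}d\lambda$$

is smooth and concave. Its gradient is the mean that appears in Lemma 2. Let the plan $s^0$ maximize $\sum_t\mathcal L_t(s_t)-P(\sum_ts_t)$, and apply Lemma 2 to each $s^0_t$. Since $P$ is convex, first-order optimality shows that $s^0$ also maximizes

$$\bar J(s)=\sum_tg_{t,s_t}(\lambda_t^0)-P\Big(\sum_ts_t\Big).$$

Since $\bar J\ge J$, we have $\bar J(s^0)\ge\mathrm{OPT}$. With $b=\sum_tb_t$ and $\delta=\sum_t\delta_t$,

$$\bar J(s^0)-\delta\le\hat J(s^0)-b\le\hat J(\hat s)-b\le\tfrac12J(\hat s)+\tfrac12\bar J(s^0)+\delta.$$

Thus $\mathrm{OPT}-J(\hat s)\le4\delta$. For a fixed campaign, the ellipsoids $E'_t$ are deterministic, so the first part of Lemma 1 applies. For all campaigns, the second part applies. ∎

## B Proof for the Upper Bounds in Theorems 2 and 3

The regret bounds for totals are Theorem 1. In the next two paragraphs, $d=2$ and $\ell=1$, so $\|\Gamma_\epsilon(\lambda,\cdot)\|_2^2=O(\log n)$.

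**Predicting for one campaign.** Split the logs into three parts. From the first, compute $\hat s$. From the second, compute the center $\lambda_t$ of an ellipse attaining $\hat W_t(\hat s_t)$. By Theorem 1 and Lemma 2(iii), the quantity

$$\sum_t\big(h_t(\lambda_t)+\langle\hat s_t,\lambda_t\rangle\big)-P\Big(\sum_t\hat s_t\Big)$$

has expected distance $O(m/\sqrt n)$ from OPT. Estimate each $h_t(\lambda_t)$ by (2) from the third part. The bias is $O(n^{-1/2})$ and the variance is $O(\log n/n)$.

**Predicting for all campaigns.** By (3), $\mathbb Ee^{|Z(\lambda)|/(K\epsilon)}\le n^{O(1)}$. On a grid of spacing $\epsilon$, which has $O(n)$ points, we therefore have $\mathbb E\max|Z|=O(\epsilon\log n)$. Minimizing $\hat h_t+\langle s,\cdot\rangle$ over the grid estimates $W_t(s)$ to this accuracy, uniformly in $s$. This estimates $\max J$ uniformly over campaigns.

**Fully observed impressions.** Estimate $h_t$ by the sample mean of $pctr\,(v-\langle\lambda,a\rangle)^+$. Symmetrization and the contraction inequality give expected uniform error $O(n^{-1/2})$ on $\Lambda$. The resulting estimate of $J$ has error $O(m/\sqrt n)$, uniformly over plans and campaigns. This bounds all four losses. ∎

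## C Proof for the Lower Bounds in Theorems 2 and 3

We use two periods with $pctr=1$. Any other periods are empty. The symbol $\kappa$ denotes a sufficiently small positive constant.

### C.1 Campaigns and perturbations

Let $\chi$ be a smooth probability density supported in $[0.4,0.6]^{d-1}$. Put $\mathcal A=\{1\}\times[0.4,0.6]^{d-1}$ and $\bar a=\int(1,w)\chi(w)\,dw$. Choose a small cube $Q$ about $(-\frac18,1,\frac1{8d},\dots,\frac1{8d})$ and a small $\eta\in(0,\frac18]$. Then every $\lambda$ within distance $\eta$ of $Q$ lies in $\Lambda$ and satisfies, for all $a\in\mathcal A$,

$$\tfrac14\le\langle\lambda,a\rangle\le\tfrac34,\qquad\lambda_j>0\ \ (j\ge2),\qquad\lambda_1+\sum_{j\ge3}\lambda_ja_j<0.$$

Let $z^0$ be a positive multiple of some $a^*\in\mathcal A$. The *campaign of $z^0$* has budget $z_2^0$, upper bounds $a_j^*$ and lower bounds $a^*_j/2$. Its outer normals at $z^0$ include $e_2$ and $e_j-a_j^*e_1$ for $j\ge2$. Each $\lambda$ above is a nonnegative combination of them:

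$$\lambda=\frac{\langle\lambda,a^*\rangle}{a_2^*}e_2-\frac{\lambda_1+\sum_{j\ge3}\lambda_ja_j^*}{a_2^*}(e_2-a_2^*e_1)+\sum_{j\ge3}\lambda_j(e_j-a_j^*e_1).$$

Hence $P(z)\ge\langle\lambda,z-z^0\rangle$ for all $z$.

For $\theta\in Q$, define the margin $\zeta=v-\langle\theta,a\rangle$, the selection $x^*=\mathbf 1\{\zeta>0\}$, and $U=\langle\theta,z^0\rangle+\sum_th_t(\theta)$. Taking $\lambda=\theta\pm\eta e_1$ gives

$$U-\text{score}\ge\sum_t\int|\zeta|\,|x_t-x^*|\,d\mu_t+\eta\,|z_1-z_1^0|,\tag{7}$$

with equality when $z=z^0$.

Let $\varphi$ be a bounded function on $[-1,1]$ that is orthogonal to polynomials of degree less than $d$. For $r\le\frac14$, let $\nu_{\theta,r}$ be the image of the signed measure $\chi(w)\varphi(\xi)\,dw\,d\xi$ under $a=(1,w)$, $v=\langle\theta,a\rangle+r\xi$.

**Lemma 3.** *For $\lambda\in\Lambda$,*

$$\Big|\int(v,a)\,\mathbf 1\{v>\langle\lambda,a\rangle\}\,d\nu_{\theta,r}\Big|=O\big((1+|\lambda-\theta|/r)^{-d}\big).$$

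*Proof.* Write $(\lambda-\theta)/r=(q,q')\in\mathbb R\times\mathbb R^{d-1}$, and put

$$\Phi(\xi)=\int(1,w)\,\chi(w)\,\mathbf 1\{\xi>q+\langle q',w\rangle\}\,dw.$$

The consumption component is $\int\Phi\varphi$. The value component is $\langle\theta,\int\Phi\varphi\rangle+r\int\xi\Phi_1\varphi$.

If $|q|>1+\|q'\|_1$, then $\Phi$ is constant on $[-1,1]$ and both vanish. Otherwise $|q|=O(1+|q'|)$, and the claim is trivial unless $|q'|>1$. In that case, smoothness of $\chi$ gives $|\Phi^{(j)}|=O(|q'|^{-j})$. Taylor's theorem and orthogonality give $\int\Phi\varphi=O(|q'|^{-d})$ and $\int\xi\Phi_1\varphi=O(|q'|^{1-d})$. Finally, $r|q'|=O(1)$. ∎

For $\theta$ uniform on $Q$, the bound in Lemma 3 has mean square $O(r^d)$ and mean $O(r^d\log(1/r))$.

**Lemma 4.** *For each $\theta\in Q$, take a null and an alternative instance that differ only in period 2. Let $D_\theta(\lambda)$ be the difference of their mean records. Suppose that the two nonnegative losses of every decision sum to at least $\Delta$. For uniform $\theta$, put*

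$$A_2=n\sup_\lambda\mathbb E_\theta|D_\theta(\lambda)|^2,\qquad A_1=n\sup_\lambda\big(\mathbb E_\theta|D_\theta(\lambda)|\big)^2.$$

*Every procedure has expected loss at least $\Delta/8$ on some instance if either*

*(i) $A_2\le\frac12$, or*

*(ii) the null traffic and its loss do not depend on $\theta$, and $A_1e^{2A_2}\le\frac14$.*

*Proof.* Condition on the $u_i$. Call $\theta$ good if $\sum_i|D_\theta(u_i)|^2\le2A_2$. By Markov's inequality, at least half of $Q$ is good.

In case (i), a good $\theta$ gives Kullback–Leibler divergence at most $\frac12$, hence total variation at most $\frac12$.

In case (ii), mix the alternatives over good $\theta$. For independent good $\theta,\theta'$, the $\chi^2$-divergence of this mixture from the null is

$$\mathbb E\exp\Big(\sum_i\langle D_\theta(u_i),D_{\theta'}(u_i)\rangle\Big)-1\le4A_1e^{2A_2}\le1,$$

using $e^x-1\le|x|e^{|x|}$. Again the total variation is at most $\frac12$.

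In both cases the two expected losses, averaged over good $\theta$, sum to at least $\Delta/2$. Averaged over all $\theta$ and over the $u_i$, they sum to at least $\Delta/4$. ∎

For regret with feedback, the decision is the selection in period 1, and its loss is the regret under the best continuation.

In C.2 and C.4, we take $|\varphi|\le1$, supported on $\frac12\le|\xi|\le1$, with $y_0=\int_0^1\varphi>0$. Such a function is obtained by subtracting from $\mathbf 1\{\xi>0\}$ its projection onto polynomials of degree less than $d$ on that set, and rescaling.

### C.2 Earning when $d=2$

Period 1 has consumption $\bar a$ and values uniform on an interval of length $1/100$. Taking $Q$ small, the middle half of this interval contains $\langle\theta,\bar a\rangle$ for all $\theta\in Q$.

Under the null, period 2 has $w\sim\chi$ and an independent $v$ uniform on $[0,1]$. Use the campaign of $z^0=S_1(\theta)+S_2(\theta)$, computed under the null. The alternative adds $r\nu_{\theta,r}$ to period 2. Its density stays between $0$ and $2\chi$, and $S_2(\theta)$ increases by $y\bar a$, where $y=ry_0$.

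Let $\beta=\int(x_1-x^*)\,d\mu_1$ and $\gamma=\int(x_2-x^*)\,d\mu_2$.

- Under the null, $\mathrm{OPT}=U$. Margins in period 1 have density 100, so (7) gives regret at least $\beta^2/200$.
- Under the alternative, dropping mass $y$ with the smallest positive margins in period 1 shows that $\mathrm{OPT}\ge U-y^2/200$. Margins in period 2 have density at most 2. If $|\beta|\le y/2$ and $y\le\eta$, then (7) gives
$$U-\text{score}\ge\gamma^2/4+\eta|y+\beta+\gamma|\ge(y+\beta)^2/4\ge y^2/16.$$

The two regrets therefore sum to at least $\Delta=y^2/800=\Omega(r^2)$. Lemma 3 gives

$$A_2=O(nr^4),\qquad A_1=O(nr^6\log^2(1/r)).$$

For one campaign, take $r^4=\kappa/n$ and use Lemma 4(i). For all campaigns, the null traffic and its worst regret do not depend on $\theta$. Take $r^4=\kappa\log n/n$. Then $e^{2A_2}\le n^{1/4}$ and $A_1=n^{-1/2+o(1)}$, so Lemma 4(ii) applies.

### C.3 Predicting when $d=2$

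Leave period 1 empty. Keep the null period 2 of C.2, and use the campaign of $z^0=S_2(\theta)$.

Take $\varphi=\psi''$, where $\psi$ is smooth, even, supported in $[-1,1]$, and $\psi(0)=1$. Then $\varphi$ is orthogonal to affine functions, $\int_0^1\varphi=0$, and $\int_0^1\xi\varphi=1$. Hence adding $\nu_{\theta,r}$ leaves $S_2(\theta)$ unchanged and increases $h_2(\theta)$ by $r$.

Let $M=\lfloor\frac1{10}\log_2n\rfloor$ and $\Delta\le M/\sqrt n$. The alternative adds

$$\frac\Delta M\sum_{j=M+1}^{2M}2^j\,\nu_{\theta,2^{-j}}.$$

The relative change in density is $O(\Delta16^M/M)=o(1)$, so this is valid traffic. In both instances $x^*$ consumes $z^0$, so $\mathrm{OPT}=U$ by (7). The two optima therefore differ by exactly $\Delta$.

By Lemma 3,

$$|D_\theta(\lambda)|=O\Big(\frac\Delta M\sum_{j=M+1}^{2M}\frac{2^j}{(1+2^j|\lambda-\theta|)^{2}}\Big)=O\Big(\frac\Delta M\min\{4^M,|\lambda-\theta|^{-1}\}\Big).$$

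The second bound gives $A_2=O(n\Delta^2/M)$. Integrating the first bound term by term gives $A_1=O(n\Delta^24^{-M})$.

For one campaign, take $\Delta=\kappa\sqrt{M/n}$ and use Lemma 4(i). For all campaigns, take $\Delta=\kappa M/\sqrt n$. Then

$$A_1e^{2A_2}=O\big(M^24^{-M}e^{O(\kappa^2M)}\big)\to0,$$

so Lemma 4(ii) applies. This completes Theorem 2. ∎

### C.4 General $d$

Period 1 is a unit mass with consumption $\bar a$ and margin zero. Under the null, period 2 has $w\sim\chi$ and margin $r\xi$, where $\xi$ is independent of $w$ and uniform on $\frac12\le|\xi|\le1$. Call this law $\mu^0$. The alternative is $\mu^0+\tau\nu_{\theta,r}$, with $0<\tau\le1$ and $r\le2\eta$. It is a probability measure because $|\nu_{\theta,r}|\le\mu^0$ and $\nu_{\theta,r}$ has total mass zero.

Use the campaign of $z^0=\bar a$. In both instances $\mathrm{OPT}=U$. It is attained by $x^*$ in period 2 together with a fraction $\alpha^*$ of period 1. Here $\alpha^*=\frac12$ under the null and $\alpha^*=\frac12-\tau y_0$ under the alternative.

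With $\gamma$ as in C.2, (7) shows that buying a fraction $\alpha$ of period 1 incurs regret at least

$$\tfrac r2|\gamma|+\eta|\alpha-\alpha^*+\gamma|\ge\tfrac r2|\alpha-\alpha^*|.$$

Thus we may take $\Delta=r\tau y_0/2$, and Lemma 3 gives $A_2=O(n\tau^2r^d)$.

**(a)** Take $\tau=1$ and $r=\kappa n^{-1/d}$ in Lemma 4(i).

**(b)** Fix $\theta$, and take $r=2\eta$ and $\tau=(2n)^{-1/2}$. The Kullback–Leibler divergence between the laws of $n$ full impressions is at most $n\tau^2=\frac12$. The same two-point argument gives regret $\Omega(n^{-1/2})$.

**(c)** Now $x_2$ is also part of the decision. If $\int|x_2-x^*|\,d\mu^0\ge y_0/2$, the regret under the null is at least $ry_0/4$. Otherwise $\int x_2\,d\nu_{\theta,r}\ge y_0/2$. The click totals in the two instances then differ by at least $\tau y_0/2$, so by (7) the regrets sum to at least $\eta\tau y_0/2$. Take $r=\tau=\kappa n^{-1/(d+2)}$ in Lemma 4(i). ∎
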